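# Convergence Rates of Latent Topic Models: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wang (2019) asserts that a latent topic model has finitely many equivalent parameters, that the maximum likelihood estimator approaches them at rate $n^{-1/(2\mathfrak p)}$, where $\mathfrak p\in\{1,2\}$ is an order of degeneracy, and that this rate is locally minimax. We show that the first two assertions are false as stated, even for Dirichlet topic proportions. We give a short proof of the lower bound at full strength, and of the other two assertions under one added hypothesis. That hypothesis is equivalent to the local inequality on which the original proof relies, and we verify it in several main cases.

## 1 Introduction

In Latent Dirichlet Allocation (Blei et al., 2003) and its relatives, the unknown parameter $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ consists of $K\ge2$ *topics*, each a probability vector on $V\geq2$ words. A document draws proportions $h$ from a known law $\nu_0$ on the simplex, and then draws $m$ words independently from $\sum_kh_k\theta_k$. Its distribution is
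$$
p_{\boldsymbol\theta}(x)=\mathbb E_h\prod_{i=1}^m\sum_{k=1}^Kh_k\theta_k(x_i),\qquad x\in[V]^m. \tag{1}
$$
We observe $n$ independent documents, with $V,K,m$ fixed. The loss is
$$
d_{\mathsf W}(\boldsymbol\theta,\boldsymbol\theta')=\min_\pi\sum_k\|\theta_k-\theta'_{\pi(k)}\|_1,
$$
where $\pi$ ranges over permutations.

Our aim is a simpler proof of Theorem 1 of Wang (2019). **That theorem cannot be proved in full, because its finiteness claim and its upper bound are false** (Example 1 and Proposition 1). The upper bound fails for both values of $\mathfrak p$, even when the equivalent set is finite. We prove the lower bound with no added assumption, and the remaining claims under the condition (A4) below.

The proof, which ends in Section 3.1, has three steps. First, the maximum likelihood estimator (MLE) fits the empirical distribution at least as well as the truth does, so it estimates $p_{\boldsymbol\theta}$ at rate $n^{-1/2}$. Second, compactness transfers this rate to the parameter. Third, one pair of parameters gives the lower bound. Unlike the original argument, it needs no uniform bound on an empirical process and no separate proof of finite identifiability.

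### 1.1 Related work

The statement, the order of degeneracy, the positivity argument for $\mathfrak p\le2$ and the use of Le Cam's two-point method come from Wang (2019). We assume none of that paper's results. We know of no other proof of its theorem, and of no earlier counterexample to its upper bound.

The closest later work concerns Dirichlet proportions with unknown parameters. Do et al. (2025) relate the model to mixtures of products, extending moment identities of Anandkumar et al. (2012). Without rank conditions they use $m\ge2K-1$ words. Nguyen and Ho (2026) obtain separation-dependent rates for distinct topics when $m\ge2K$. Our Lemma 3 is an equal-weight form of those moment identities. Hundrieser et al. (2025) study equal-weight mixtures through polynomial roots, and Wu and Yang (2020) use interpolating polynomials as test functions. Section 3.2 uses both ideas.

Our likelihood step is a classical multinomial argument, in the spirit of Birch (1964). Our second-order condition is known as second-order rigidity for frameworks (Connelly, 1980) and as second-order identification in econometrics (see Dovonon and Hall, 2018). Its link with growth inequalities is also known (see Gortler et al., 2025). The rotation invariance in Example 1 is familiar from spectral methods. The matrix inequality in Appendix A.2 appears in Ge et al. (2017).

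### 1.2 Limitations and future directions

As in the original theorem, the upper bound is pointwise and its constant depends on $\boldsymbol\theta$. We do not claim that (A4) is necessary for the rate. We also do not determine the slowest possible rate for Dirichlet proportions when $3\le m<K$.

### 1.3 Additional notations

An unmarked $\|\cdot\|$ is the $\ell_1$ norm. Let $\mathcal A$ be the affine space of $K$-tuples of vectors in $\mathbb R^V$ that each sum to one. Let $T$ be the linear space of $K$-tuples of vectors that each sum to zero. Eq. (1) defines a polynomial map on $\mathcal A$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

## 2 Main results

### 2.1 Assumptions and finite identifiability

We keep Wang's assumptions throughout.

- **(A1)** Every entry of the true parameter $\boldsymbol\theta$ exceeds a known constant $c_0>0$.
- **(A2)** $\nu_0$ is exchangeable and $\kappa_2:=\mathbb E[h_1^2-h_1h_2]>0$. If $K\ge3$, also $\kappa_3:=\mathbb E[h_1^3-3h_1^2h_2+2h_1h_2h_3]>0$.
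- **(A3)** $m\ge2$.

Let $\Theta\subset\mathcal A$ consist of the parameters whose entries are all at least $c_0$. We include the boundary so that the likelihood attains its maximum; the original proof also treats this set as compact. The MLE $\hat{\boldsymbol\theta}$ is any measurable choice of maximizer over $\Theta$. The *equivalent set* and the distance to it are
$$
\widetilde\Theta=\{\tilde{\boldsymbol\theta}\in\Theta:p_{\tilde{\boldsymbol\theta}}=p_{\boldsymbol\theta}\},\qquad
D(\boldsymbol\theta')=\min_{\tilde{\boldsymbol\theta}\in\widetilde\Theta}d_{\mathsf W}(\tilde{\boldsymbol\theta},\boldsymbol\theta').
$$
By exchangeability, $\widetilde\Theta$ is closed under permutations. Hence $D$ is the ordinary $\ell_1$ distance to $\widetilde\Theta$.

**Example 1.** The set $\widetilde\Theta$ can be infinite. Take $V=2$, $K=3$, $m=2$ and put $a_k=\theta_k(1)$. The document law is determined by $\mathbb E\langle h,a\rangle$ and $\mathbb E\langle h,a\rangle^2$, and hence by $\sum_ka_k$ and $\sum_ka_k^2$. Unless all $a_k$ are equal, fixing these two sums leaves a circle in $\mathbb R^3$. By (A1), an arc of this circle lies in $\widetilde\Theta$.

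### 2.2 Order of degeneracy

For $\delta\in T$, expand
$$
p_{\boldsymbol\theta+\delta}-p_{\boldsymbol\theta}=r_1(\delta)+\dots+r_m(\delta), \tag{2}
$$
where $r_j$ is homogeneous of degree $j$. Wang's criterion $\mathfrak d_{m,j}(\boldsymbol\theta)$ is the minimum of $\|r_j(\delta)\|$ over the unit sphere of $T$. The order $\mathfrak p=\mathfrak p(m;\boldsymbol\theta)$ is the least $j$ for which this minimum is positive.

The original upper bound has two gaps. The proof of its Lemma 5 infers $r_1\equiv0$ from $\mathfrak d_{m,1}=0$, whereas only $\ker r_1\ne\{0\}$ follows. Thus $r_2$ in one direction may cancel against $r_1$ in another. In addition, the order at $\boldsymbol\theta$ is used near every point of $\widetilde\Theta$, although the order can vary on that set. We address both gaps as follows.

**Definition 1 (rigidity).** For $q\in\{1,2\}$, a parameter $\tilde{\boldsymbol\theta}$ is *$q$-rigid* if, for all $\delta,\eta\in T$,
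$$
p_{\tilde{\boldsymbol\theta}+t\delta+t^2\eta}-p_{\tilde{\boldsymbol\theta}}=O(|t|^{q+1})\ \text{ as }t\to0\quad\Longrightarrow\quad\delta=0 .
$$

With (2) taken at $\tilde{\boldsymbol\theta}$, this difference equals
$$
t\,r_1(\delta)+t^2[r_1(\eta)+r_2(\delta)]+O(|t|^3).
$$
In particular, $\boldsymbol\theta$ is $1$-rigid exactly when $\mathfrak p=1$. Theorem 1 shows that $\mathfrak p\le2$ always, so the following hypothesis makes sense.

- **(A4)** Every element of $\widetilde\Theta$ is $\mathfrak p$-rigid.

Call $\nu_0$ *standard* if it is a symmetric Dirichlet law or the uniform law on the vertices of the simplex.

**Lemma 1.** *In each of the following cases, (A4) holds and $\widetilde\Theta$ consists of the permutations of $\boldsymbol\theta$:*

*(a) $m\ge K$, and either $K\le3$ or $\nu_0$ is standard;*

*(b) $m\ge3$ and the topics are linearly independent;*

*(c) all topics coincide.*

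*Moreover, $\mathfrak p=1$ in case (b), and in case (a) when the topics are distinct.*

### 2.3 MLE and its convergence rate

**Theorem 1.** *Under (A1)–(A3), we have $\mathfrak p\in\{1,2\}$ and the following hold.*

1. *(Rate of the MLE.) If (A4) holds, then $\widetilde\Theta$ is finite and $\mathbb E\,D(\hat{\boldsymbol\theta})^{2\mathfrak p}\le C/n$. In particular,*
$$
D(\hat{\boldsymbol\theta})=O_{\mathbb P}(n^{-1/(2\mathfrak p)}).
$$

2. *(Local minimax bound.) Fix any $R>0$. Let $\Theta_n$ be the set of $\boldsymbol\theta'$ that satisfy (A1) and $d_{\mathsf W}(\boldsymbol\theta,\boldsymbol\theta')\le Rn^{-1/(2\mathfrak p)}$. For large $n$, every estimator $\check{\boldsymbol\theta}$ satisfies*
$$
\sup_{\boldsymbol\theta'\in\Theta_n}\mathbb E_{\boldsymbol\theta'}\,d_{\mathsf W}(\boldsymbol\theta',\check{\boldsymbol\theta})\ge c\,n^{-1/(2\mathfrak p)}.
$$

Wang's theorem therefore holds as originally stated in every case of Lemma 1. In general, each of the two gaps leads to a counterexample.

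**Proposition 1.** *Let $\nu_0$ be standard, $m=5$ and $c_0=1/20$. There are parameters satisfying (A1) with the following properties, whichever maximizer is chosen as the MLE.*

*(a) For $V=7$, $K=33$: the set $\widetilde\Theta$ is finite and $\mathfrak p=1$, but $\liminf_n\mathbb P\{D(\hat{\boldsymbol\theta})\ge cn^{-1/4}\}>0$.*

*(b) For $V=3$, $K=10$: the set $\widetilde\Theta$ consists of the permutations of $\boldsymbol\theta$ and $\mathfrak p=2$, but $\liminf_n\mathbb P\{D(\hat{\boldsymbol\theta})\ge cn^{-1/6}\}>0$.*

For two-word documents, the rate $n^{-1/4}$ survives without (A4), provided the equivalent parameter need not respect the bound $c_0$.

**Proposition 2.** *If $m=2$, there are random $\tilde{\boldsymbol\theta}\in\mathcal A$ with $p_{\tilde{\boldsymbol\theta}}=p_{\boldsymbol\theta}$ and $\|\hat{\boldsymbol\theta}-\tilde{\boldsymbol\theta}\|=O_{\mathbb P}(n^{-1/4})$. Their entries are positive with probability tending to one.*

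## 3 Proofs

We begin with the only lemma that Theorem 1 needs. It shows that rigidity is equivalent to the local inequality used in the original proof.

**Lemma 2.** *A parameter $\tilde{\boldsymbol\theta}$ is $q$-rigid if and only if $\|p_{\tilde{\boldsymbol\theta}+\delta}-p_{\tilde{\boldsymbol\theta}}\|\ge c\|\delta\|^q$ for some $c>0$ and all sufficiently small $\delta\in T$.*

*Proof.* The inequality, applied to $t\delta+t^2\eta$, gives rigidity.

Suppose the inequality fails. By compactness of the unit sphere, there are $t_i\downarrow0$ and unit vectors $\delta_i\to\delta$ such that
$$
p_{\tilde{\boldsymbol\theta}+t_i\delta_i}-p_{\tilde{\boldsymbol\theta}}=t_ir_1(\delta_i)+t_i^2r_2(\delta_i)+O(t_i^3)
$$
is $o(t_i^q)$. Dividing by $t_i$ gives $r_1(\delta)=0$. If $q=2$, dividing by $t_i^2$ also gives $r_1(\delta_i/t_i)\to-r_2(\delta)$. The range of the linear map $r_1$ is closed, so $r_1(\eta)+r_2(\delta)=0$ for some $\eta\in T$. Since $\delta\ne0$, rigidity fails. ∎

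### 3.1 Proof of Theorem 1

Every $Q=p_{\boldsymbol\theta'}$ with $\boldsymbol\theta'\in\Theta$ is bounded below by $c_0^m$. Pinsker's inequality and $\log u\le u-1$ give, for any distribution $P$ on $[V]^m$,
$$
\tfrac12\|P-Q\|^2\le \mathrm{KL}(P\|Q)\le\sum_x\frac{(P(x)-Q(x))^2}{Q(x)}\le c_0^{-m}\|P-Q\|^2. \tag{3}
$$

*The order is at most two.* Fix a word $v$. Under $\boldsymbol\theta+t\delta$, a document starts with $v,v$ with probability $\mathbb E(\sum_kh_k[\theta_k(v)+t\delta_k(v)])^2$. If $r_2(\delta)=0$, the coefficient of $t^2$ vanishes:
$$
0=\mathbb E\Big(\sum_kh_k\delta_k(v)\Big)^2=\mathbb E[h_1h_2]\Big(\sum_k\delta_k(v)\Big)^2+\kappa_2\sum_k\delta_k(v)^2.
$$
This holds for every $v$, so $\delta=0$. Hence $\mathfrak p\le2$.

*Proof of upper bound.* Let $\hat p$ be the empirical distribution of the documents. The MLE minimizes $\mathrm{KL}(\hat p\|p_{\boldsymbol\theta'})$ over $\boldsymbol\theta'\in\Theta$. By (3) and the triangle inequality,
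$$
\|p_{\hat{\boldsymbol\theta}}-p_{\boldsymbol\theta'}\|\le\big(1+\sqrt{2c_0^{-m}}\big)\|\hat p-p_{\boldsymbol\theta'}\|\qquad\text{for all }\boldsymbol\theta'\in\Theta. \tag{4}
$$

By (A4) and Lemma 2, every point of the compact set $\widetilde\Theta$ is isolated, so the set is finite. We also have
$$
D(\boldsymbol\theta')^{\mathfrak p}\le C\|p_{\boldsymbol\theta'}-p_{\boldsymbol\theta}\|\qquad\text{for all }\boldsymbol\theta'\in\Theta. \tag{5}
$$
Indeed, Lemma 2 gives (5) in an open neighborhood of the finite set $\widetilde\Theta$. On the compact remainder of $\Theta$, the norm on the right has a positive minimum and $D$ is bounded.

Combining (5), (4) and the Cauchy–Schwarz inequality,
$$
\mathbb E\,D(\hat{\boldsymbol\theta})^{2\mathfrak p}\le C\,\mathbb E\|\hat p-p_{\boldsymbol\theta}\|^2\le CV^m\sum_x\operatorname{Var}\hat p(x)\le CV^m/n .
$$

*Proof of lower bound.* Choose a unit vector $\delta\in T$, taking it in $\ker r_1$ if $\mathfrak p=2$. Put $\boldsymbol\theta'=\boldsymbol\theta+t\delta$, where $t=\rho n^{-1/(2\mathfrak p)}$ and $0<\rho\le R$.

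For large $n$, the parameter $\boldsymbol\theta'$ satisfies (A1), and an optimal matching pairs only indices whose true topics are equal. Hence $d_{\mathsf W}(\boldsymbol\theta,\boldsymbol\theta')=t$ and $\boldsymbol\theta'\in\Theta_n$.

By (2), $\|p_{\boldsymbol\theta'}-p_{\boldsymbol\theta}\|\le Ct^{\mathfrak p}$. By (3), the laws $P,P'$ of the whole sample satisfy $\mathrm{KL}(P'\|P)\le C\rho^{2\mathfrak p}$. Fix $\rho$ so small that this is at most $1/2$. Pinsker's inequality then gives $\sum\min(P,P')\ge1/2$. By the triangle inequality,
$$
\mathbb E_{\boldsymbol\theta}\,d_{\mathsf W}(\boldsymbol\theta,\check{\boldsymbol\theta})+\mathbb E_{\boldsymbol\theta'}\,d_{\mathsf W}(\boldsymbol\theta',\check{\boldsymbol\theta})\ge t\sum\min(P,P')\ge t/2 .
$$
One of the two risks is therefore at least $t/4$. ∎

### 3.2 Proof of Lemma 1

For a polynomial $f$ on $\mathbb R^V$, write $S_f(\boldsymbol\theta)=\sum_kf(\theta_k)$. Put $\bar m=m$ if $\nu_0$ is standard, and $\bar m=\min(m,K,3)$ otherwise. The next lemma is proved in the appendix.

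**Lemma 3.** *On $\mathcal A$, each $S_f$ with $\deg f\le\bar m$ is a polynomial function of $p_{\boldsymbol\theta}$. Conversely, $p_{\boldsymbol\theta}$ is a polynomial function of finitely many $S_f$ with $\deg f\le m$.*

In particular, for $\deg f\le\bar m$ and parameters in a bounded set,
$$
|S_f(\boldsymbol\theta')-S_f(\boldsymbol\theta'')|\le C_f\|p_{\boldsymbol\theta'}-p_{\boldsymbol\theta''}\|. \tag{6}
$$
Applying this along the line $\boldsymbol\theta+t\delta$ gives
$$
r_1(\delta)=0\quad\Longrightarrow\quad\sum_k\langle\nabla f(\theta_k),\delta_k\rangle=0. \tag{7}
$$

Rigidity is invariant under permutations, and $\mathfrak p=1$ already means that $\boldsymbol\theta$ is $1$-rigid. For (A4), it therefore suffices to show that $\boldsymbol\theta$ is determined up to permutation, and is $2$-rigid when $\mathfrak p=2$.

*Case (a).* Here $\bar m\ge K$. By (6) and Newton's identities, $p_{\boldsymbol\theta}$ determines $\prod_k(t-\langle u,\theta_k\rangle)$ as a polynomial in $(t,u)$. Unique factorization then determines the topics up to order.

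Suppose $p_{\boldsymbol\theta+t\delta+t^2\eta}-p_{\boldsymbol\theta}=O(|t|^3)$. Choose $u$ so that distinct topics have distinct values $a_k=\langle u,\theta_k\rangle$, and put $b_k=\langle u,\delta_k\rangle$. For any univariate polynomial $\phi$ of degree less than $K$, apply (6) to $f=\Phi(\langle u,\cdot\rangle)$, where $\Phi'=\phi$. The coefficients of $t$ and $t^2$ give
$$
\sum_k\phi(a_k)b_k=0,\qquad \sum_k\Big[\phi(a_k)\langle u,\eta_k\rangle+\tfrac12\phi'(a_k)b_k^2\Big]=0 .
$$
By Lagrange interpolation, the first identity forces $b_k=0$ for every topic that is not repeated.

Next require $\phi=0$ at every value $a_k$, and $\phi'=1$ at every repeated value. These are at most $K$ conditions, so Hermite interpolation supplies such a $\phi$. The second identity then forces the remaining $b_k$ to vanish.

The admissible $u$ are dense, so $\delta=0$. If the topics are distinct, only the first identity was needed, and so $\mathfrak p=1$.

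*Case (b).* By (a) we may assume $K\ge3$, so that $\bar m\ge3$. Let $\tilde{\boldsymbol\theta}\in\widetilde\Theta$. Apply (6) to $\langle u,\cdot\rangle^2$ with $u$ orthogonal to all the true topics. This shows that each $\tilde\theta_k$ lies in their span.

Choose linear forms $\ell_j$ with $\ell_j(\theta_k)=\mathbf 1\{j=k\}$, and set $O_{jk}=\ell_j(\tilde\theta_k)$. Applying (6) to $\ell_i\ell_j$ shows that $O$ is orthogonal. Applying it to $\ell_j^2-\ell_j^3$ gives $\sum_kO_{jk}^2(1-O_{jk})=0$. All terms are nonnegative, so every entry is $0$ or $1$. Thus $O$ is a permutation matrix.

If $r_1(\delta)=0$, then (7) with $f=\ell_j^2\ell$ gives
$$
2\ell_j(\delta_j)\ell(\theta_j)+\ell(\delta_j)=0
$$
for every linear form $\ell$. Taking $\ell=\ell_j$ gives $\ell_j(\delta_j)=0$, and then a general $\ell$ gives $\delta_j=0$. Hence $\mathfrak p=1$.

*Case (c).* With $f(z)=\|z-\theta_1\|_2^2$, Eq. (6) reads $\sum_k\|\theta'_k-\theta_1\|_2^2\le C\|p_{\boldsymbol\theta'}-p_{\boldsymbol\theta}\|$. This gives both uniqueness and $2$-rigidity. ∎

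### 3.3 Proof of Proposition 1

Here $\bar m=5$. We identify $z\in\mathbb R^{V-1}$ with the topic
$$
\tfrac1V\mathbf 1+\tfrac1{100}\Big(z,\,-\sum_iz_i\Big).
$$
This affine change of coordinates preserves polynomial degrees and changes distances by bounded factors. The configurations below satisfy (A1) for small $s$. Both examples use the following fact.

**Lemma 4.** *Suppose $\boldsymbol\theta^{(n)}\in\Theta$ and $\sqrt n\,(p_{\boldsymbol\theta^{(n)}}-p_{\boldsymbol\theta})$ converges. Suppose also that $\deg g\le5$ and $\sqrt n\,S_g(\boldsymbol\theta^{(n)})$ has a positive limit. Then, under $p_{\boldsymbol\theta}$, with probability bounded away from zero for large $n$, every MLE satisfies*
$$
S_g(\hat{\boldsymbol\theta})\ge cn^{-1/2},\qquad\|p_{\hat{\boldsymbol\theta}}-p_{\boldsymbol\theta}\|\le Cn^{-1/2}.
$$

*Proof.* All entries of $p_{\boldsymbol\theta}$ are positive. Hence $\sqrt n(\hat p-p_{\boldsymbol\theta})$ converges in law to a Gaussian vector whose support is the whole zero-sum hyperplane. For each $\varepsilon>0$, the probability of the event $\|\hat p-p_{\boldsymbol\theta^{(n)}}\|<\varepsilon n^{-1/2}$ therefore has a positive lower limit.

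On this event, (4) gives $\|p_{\hat{\boldsymbol\theta}}-p_{\boldsymbol\theta^{(n)}}\|\le C\varepsilon n^{-1/2}$. The first claim follows from (6) when $\varepsilon$ is small, and the second from the triangle inequality. ∎

*Proof of part (a).* Call a vertex $z\in\{\pm1\}^6$ even if $\prod_iz_i=1$, and odd otherwise. Let $\boldsymbol\theta$ consist of the 32 odd vertices and the even vertex $\mathbf 1$. Let $\tilde{\boldsymbol\theta}$ consist of the 32 even vertices and a second copy of $\mathbf 1$.

We use the classical parity identity: a monomial of degree at most five omits a variable, so its sums over the odd and even vertices agree. By Lemma 3, $\tilde{\boldsymbol\theta}\in\widetilde\Theta$.

Put $g(z)=\sum_i(z_i^2-1)^2$. Every equivalent parameter has $S_g=0$, so all its topics are vertices. Hence $\widetilde\Theta$ is finite, and $S_g\le CD^2$ on $\Theta$.

Next, polynomials $\phi$ of degree at most three can take arbitrary values on the 33 points of $\boldsymbol\theta$. Indeed, every function on the cube is multilinear, and on the odd vertices each multilinear monomial equals minus its complementary monomial. The value at $\mathbf 1$ can then be adjusted using $z_1z_2z_3+z_4z_5z_6$, which vanishes on the odd vertices.

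At a vertex, the gradient of $f=(z_i^2-1)\phi$ is $2z_i\phi(z)e_i$. Thus (7) forces $\ker r_1=\{0\}$, which means $\mathfrak p=1$.

Finally, form $\boldsymbol\theta^{(n)}$ from $\tilde{\boldsymbol\theta}$ by moving the two copies of $\mathbf 1$ to $\mathbf 1\pm se_1$, where $s=n^{-1/4}$. Every $S_f$ changes by a polynomial in $s$ divisible by $s^2$. By Lemma 3, so does the document law. Also $S_g(\boldsymbol\theta^{(n)})=8s^2+2s^4$. Lemma 4 now gives
$$
CD(\hat{\boldsymbol\theta})^2\ge S_g(\hat{\boldsymbol\theta})\ge cn^{-1/2}
$$
with probability bounded away from zero. ∎

*Proof of part (b).* Write points of the plane as $(x,y)$. The true topics are
$$
(a_k,0)\ \text{ with }(a_1,\dots,a_5)=(1,2,2,3,4),\qquad (0,b)\ \text{ with }b=1,\dots,5 .
$$

*Step 1: identifiability.* An equivalent parameter has $S_{x^2y^2}=0$, so its ten points lie on the axes. By Newton's identities, its $x$-coordinates have the same first five elementary symmetric functions as $(1,2,2,3,4)$. The fifth is nonzero, so at least five $x$-coordinates are nonzero. The same argument applies to the $y$-coordinates.

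There are therefore exactly five nonzero coordinates of each kind. Their elementary symmetric functions determine them up to order.

*Step 2: a nearly invisible curve.* Let $w=(5,-10,10,-5,1)$. Every univariate polynomial $\phi$ of degree at most four satisfies
$$
12\phi'(2)=\phi(0)-8\phi(1)+8\phi(3)-\phi(4),\qquad \phi(0)=\sum_{b=1}^5w_b\phi(b), \tag{8}
$$
as one checks on monomials. Let $\boldsymbol\theta(s)$ consist of the points on the horizontal axis with abscissae
$$
1+\tfrac{8s^2}{12},\qquad 2+s,\qquad 2-s,\qquad 3-\tfrac{8s^2}{12},\qquad 4+\tfrac{s^2}{12},
$$
together with the five points $(-w_bs^2/12,\ b)$.

For $\deg f\le5$, the polynomial $s\mapsto S_f(\boldsymbol\theta(s))$ is even. Its coefficient of $s^2$ is
$$
f_{xx}(2,0)+\frac1{12}\Big[8f_x(1,0)-8f_x(3,0)+f_x(4,0)-\sum_bw_bf_x(0,b)\Big].
$$
This vanishes by (8), applied to $f_x(\cdot,0)$ and to $f_x(0,\cdot)$. By Lemma 3, $p_{\boldsymbol\theta(s)}-p_{\boldsymbol\theta}$ is a polynomial divisible by $s^4$. The curve has nonzero velocity at $s=0$, so $\mathfrak p=2$.

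*Step 3: a statistic that forces a large error.* In a perturbation $\delta$, let $\zeta_k$ be the vertical displacement of $(a_k,0)$, and let $\xi_b$ be the horizontal displacement of $(0,b)$.

Suppose $r_1(\delta)=0$ and $\zeta=0$. Apply (7) to an antiderivative of $(x-1)(x-2)(x-3)(x-4)$, and to $xy^j$ for $j=1,\dots,4$. This gives $\sum_bb^j\xi_b=0$ for $j=0,\dots,4$, and hence $\xi=0$. Thus, on $\ker r_1$, the vector $\xi$ is a linear function of $\zeta$. For a sufficiently large fixed $\Lambda$, it follows that
$$
Q(\delta):=\sum_bb^2\xi_b^2+\sum_ka_k^2(1-\Lambda a_k)\zeta_k^2\le0\qquad\text{on }\ker r_1 .
$$
For a general $\delta$, the orthogonal projection onto $\ker r_1$ lies within $C\|r_1(\delta)\|$ of $\delta$. Therefore $Q(\delta)\le C\|\delta\|\,\|r_1(\delta)\|$.

Now put $g=x^2y^2(1-\Lambda x)$, so that $S_g(\boldsymbol\theta+\delta)=Q(\delta)+O(\|\delta\|^3)$. For bounded $\delta$, Eq. (2) gives $\|r_1(\delta)\|\le\|p_{\boldsymbol\theta+\delta}-p_{\boldsymbol\theta}\|+C\|\delta\|^2$. Labelling the topics optimally and using Step 1, we obtain
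$$
S_g(\boldsymbol\theta')\le C\,D(\boldsymbol\theta')\big[D(\boldsymbol\theta')^2+\|p_{\boldsymbol\theta'}-p_{\boldsymbol\theta}\|\big]\qquad\text{for all }\boldsymbol\theta'\in\Theta. \tag{9}
$$

*Step 4: conclusion.* Along the curve,
$$
S_g(\boldsymbol\theta(s))=\frac{s^4}{144}\sum_bb^2w_b^2+O(s^6).
$$
Lemma 4 therefore applies to $\boldsymbol\theta^{(n)}=\boldsymbol\theta(n^{-1/8})$. Together with (9), it gives
$$
D(\hat{\boldsymbol\theta})^3+n^{-1/2}D(\hat{\boldsymbol\theta})\ge cn^{-1/2}
$$
with probability bounded away from zero. One of the two terms is at least half the right side. In either case $D(\hat{\boldsymbol\theta})\ge c'n^{-1/6}$ for some constant $c'>0$. ∎

## Appendix A: Missing proofs

### A.1 Proof of Lemma 3

Fix $u\in\mathbb R^V$, and put $a_k=\langle u,\theta_k\rangle$ and $s_j=\sum_ka_k^j$. For $j\le m$, the moment
$$
M_j:=\mathbb E\langle h,a\rangle^j=\sum_xp_{\boldsymbol\theta}(x)\,u(x_1)\cdots u(x_j)
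$$
is linear in $p_{\boldsymbol\theta}$. Powers of linear forms span the homogeneous polynomials of each degree. It therefore suffices to express $s_j$ as a polynomial in $M_1,\dots,M_j$ for $j\le\bar m$.

Exchangeability gives $M_1=s_1/K$ and $M_2=\kappa_2s_2+\mathbb E[h_1h_2]s_1^2$. For $K\ge3$ it also gives
$$
M_3=\kappa_3s_3+3\,\mathbb E[h_1^2h_2-h_1h_2h_3]\,s_1s_2+\mathbb E[h_1h_2h_3]\,s_1^3 .
$$
By (A2), these equations can be solved in turn.

For the uniform law on the vertices, $M_j=s_j/K$ for every $j$.

For the symmetric Dirichlet law with parameter $\alpha$, take independent $\mathrm{Gamma}(\alpha,1)$ variables $\gamma_k$ with sum $G$. Then $h=\gamma/G$ is independent of $G$. The variable $\langle\gamma,a\rangle$ has $j$th moment $\mathbb E[G^j]M_j$ and $j$th cumulant $\alpha(j-1)!\,s_j$. Cumulants are polynomials in moments, which proves the claim.

Conversely, $M_m$ is a symmetric polynomial of degree $m$ in $a$, and hence a polynomial in $s_1,\dots,s_m$. The symmetric array $p_{\boldsymbol\theta}$ is read off from the coefficients of $u\mapsto M_m$. The coefficients of $u\mapsto s_j$ have the form $S_f$ with $\deg f=j$. ∎

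### A.2 Proof of Proposition 2

View $\boldsymbol\theta$ as a $K\times V$ matrix. Write $\boldsymbol\theta=\mathbf 1\mu^\top+BZ$, where the columns of $B$ form a fixed orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^K$. Define $\hat\mu,\hat Z$ in the same way from $\hat{\boldsymbol\theta}$. We have
$$
\sum_k\theta_k=K\mu,\qquad\sum_k\theta_k\theta_k^\top=K\mu\mu^\top+Z^\top Z.
$$
By Lemma 3, $p_{\boldsymbol\theta}$ and $(\mu,Z^\top Z)$ are polynomial functions of each other. Eq. (4), which does not use (A4), then shows that $\hat\mu-\mu$ and $\hat Z^\top\hat Z-Z^\top Z$ are $O_{\mathbb P}(n^{-1/2})$.

By polar decomposition, choose an orthogonal $O$ such that $Y=OZ$ makes $Y\hat Z^\top$ symmetric and positive semidefinite. Then $\tilde{\boldsymbol\theta}=\mathbf 1\mu^\top+BY$ lies in $\mathcal A$ and satisfies $p_{\tilde{\boldsymbol\theta}}=p_{\boldsymbol\theta}$.

Put $U=\hat Z-Y$ and $W=\hat Z+Y$. The matrix $UW^\top$ is symmetric, and $WW^\top-UU^\top=4Y\hat Z^\top\succeq0$. Since $\hat Z^\top\hat Z-Z^\top Z=\frac12(W^\top U+U^\top W)$,
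$$
2\|\hat Z^\top\hat Z-Z^\top Z\|_F^2=\operatorname{tr}(WW^\top UU^\top)+\operatorname{tr}\big[(UW^\top)^2\big]\ge\|UU^\top\|_F^2\ge\frac{\|U\|_F^4}{K-1}.
$$
Thus $U=O_{\mathbb P}(n^{-1/4})$, which gives the rate. Positivity follows because every entry of $\hat{\boldsymbol\theta}$ is at least $c_0$. ∎
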